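# A SHORT PROOF OF THE EXACT MIXABILITY OF FOLLOW-THE-PERTURBED-LEADER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that perturbs each variable-value pair of a decision set by a Gumbel, and then calls an optimizer, may have to learn more slowly than exponential weights if its regret against a mixable loss is to stay bounded. A recent paper identified the slowdown on product decision sets as the fractional certificate complexity of the function that the loss reads. Its proof works with a Hessian defined almost everywhere, and it uses mollification, a transport of the noise and linear-programming duality. We prove the same theorem with none of these. The lower bounds come from one observation: when a handicapped action wins, the noise is itself a fractional certificate. The upper bounds, and all the smoothness they need, come from redrawing the noise of one variable. We also show that the identity can fail on a decision set that is not a product.

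## 1 INTRODUCTION

Since Hannan (1957) and Kalai & Vempala (2005), a standard way to learn over a very large set of actions has been to optimize a randomly perturbed objective. If every action receives its own Gumbel, the result is exponential weights, which has bounded regret against mixable losses (Vovk, 1998). Over a combinatorial set one can afford only a Gumbel for each value of each variable, as in perturb-and-MAP (Papandreou & Yuille, 2011; Hazan & Jaakkola, 2012). Actions then share their noise, and the law of the maximizer is no longer explicit.

Anonymous (2026), which we call the source paper, measured the cost of this sharing. It defines a temperature, proves that the learning rate must be divided by exactly this number, and shows in its main theorem that on a product decision set the temperature equals a fractional certificate complexity. We know of no other proof of that theorem.

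We ask how much of the argument is needed. It turns out that the whole theorem follows from the Gumbel-max identity, dominated convergence, Markov's inequality and elementary calculus.

### 1.1 Our Results

We prove all three parts of the main theorem of the source paper, with the same hypotheses and constants (Theorem 1). They are the sharp rate at which the probability of an output can grow, the lower bound on the temperature for every decision set, and the matching upper bound on products.

For the lower bounds, the source paper takes an optimal solution of the dual linear program, uses it to merge the winning conditions of an action into one inequality, and estimates the resulting moment generating functions. This gives the sharpness of the growth rate. It then passes to the temperature by a second-order expansion and an integration of log-odds. We observe instead that if an action wins despite a handicap $N$, then the sizes of the noise at the variables, divided by $N$, satisfy the constraints of the certificate program. The total noise is therefore at least $N$ times the value of the program. Markov's inequality now gives both lower bounds, with no duality and no derivative.

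For the upper bounds, the source paper first proves that the gradient of the potential is Lipschitz. It obtains a Hessian almost everywhere from Rademacher's theorem, and removes the exceptional sets by Fubini's theorem, mollification and continuity in the base scores. Only afterwards does it compute the entries of the Hessian. We start from that computation and show that it is valid at every point and has a continuous result. The potential is thus twice continuously differentiable, and the separate regularity theory disappears. The mixability inequality becomes the tangent inequality of a concave function on $[0,1]$. The growth bound, for which the source paper transports the noise, follows by summing the same formula.

We also reprove the link between temperature and regret (Proposition 1), with an adversary that needs only one violation of the mixability inequality and no point of excess curvature. Finally, the source paper bounds the temperature on general decision sets between the certificate complexity and twice that, without deciding whether the two can differ. They can (Theorem 2), so the one step of the proof that uses the product structure cannot be dropped.

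Section 2 gives the definitions, Section 3 treats products and Section 4 general decision sets. The complete proof of Theorem 1 is in Appendices A and B. Appendices C and D prove the two further results and are not used in it.

### 1.2 Related Work

Several ingredients are taken from the source paper and proved again here. They are the formula for the mixed partial derivatives (its equation (B.2)), the treatment of a minimum of two weights by level sets (its (B.3)), the idea of concavity in the exponentiated scores (its Lemma A.1), and the base scores of the lower-bound instance. Its transport argument, which we do not use, builds on Wang et al. (2022).

In online learning, the view of mixability as a comparison of curvatures is developed by van Erven et al. (2012). Bounding the diagonal of the Hessian by the gradient is the differential consistency of Abernethy et al. (2015). Abernethy et al. (2019) integrate such a bound to obtain multiplicative stability, as we do for the growth rate. For independent noise of bounded hazard rate on the simplex, Wei (2026) bounds the Hessian by a multiple of the covariance, with a factor two like that of Theorem 2(a).

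That the gradient of an expected maximum is the law of the maximizer is classical in random utility theory (McFadden, 1981); see Balog et al. (2017) for low-rank Gumbel noise. Redrawing one independent coordinate is familiar from the inequality of Efron & Stein (1981).

Fractional certificate complexity is due to Tal (2013) and Gilmer et al. (2013). The overlap property (3) below is the intersection lemma of Kulkarni & Tal (2016), stated for general alphabets by Ambainis et al. (2021). We include its short proof by a hybrid action, as the source paper does.

## 2 Setting

This section recalls the model of the source paper, in its notation.

A *decision set* $V$ is a finite nonempty set of $n$-tuples, called *actions*. *Variable* $i$ has the set of *values* $D_i:=\{v_i:v\in V\}$, and $V$ is a *product* if $V=D_1\times\dots\times D_n$. A *readout* is a surjection $M\colon V\to Y$ onto a set of *outputs*. We write $F_y:=M^{-1}(y)$ and $\Delta(u,v):=\{i:u_i\ne v_i\}$.

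A standard Gumbel $\xi$ has density $\exp(-t-e^{-t})$. We use two facts about it. First, the density is at most $e^{-|t|}$, so $\mathbb E e^{\nu|\xi|}<\infty$ for $\nu<1$. Second, for finitely many reals $m_a$ and independent standard Gumbels $\xi(a)$, the index $a$ maximizes $m_a+\xi(a)$ with probability $e^{m_a}/\sum_b e^{m_b}$. This is the *Gumbel-max identity* (McFadden, 1974).

**Definition 1 (the mechanism).** Draw independent standard Gumbels $\xi_i(a)$, $i\in[n]$, $a\in D_i$, and set $\Xi(v):=\sum_i\xi_i(v_i)$. Given *base scores* $\theta\in\mathbb R^V$ and *output scores* $s\in\mathbb R^Y$, the *winner* is the action maximizing $\theta_v+s_{M(v)}+\Xi(v)$. The probability that its output is $y$ is $p_y(\theta,s)$, and the expectation of the maximum is the *potential* $A_\theta(s)$.

At any given scores there is almost surely no tie between two actions, since one of them uses a Gumbel that the other does not.

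**Definition 2 (temperature).** A number $\kappa>0$ is *admissible* if

$$A_\theta(s+g)-A_\theta(s)\;\le\;\frac1\kappa\log\sum_{y\in Y}p_y(\theta,s)\,e^{\kappa g_y}\tag{1}$$

for all $\theta\in\mathbb R^V$ and $s,g\in\mathbb R^Y$. The *temperature* $\kappa^*(M)$ is the infimum of the admissible numbers.

The right side of (1) is continuous and nondecreasing in $\kappa$, so every positive $\kappa\ge\kappa^*(M)$ is admissible.

The temperature governs the following game, played at a base score $\theta$, a rate $\eta>0$ and a step $\alpha>0$. Starting from $s_1=0$, the learner receives losses $\ell_t\in[0,\infty)^Y$, pays the mix loss $m_t:=-\eta^{-1}\log\sum_yp_y(\theta,s_t)e^{-\eta\ell_t(y)}$, and moves to $s_{t+1}:=s_t-\alpha\ell_t$. The regret and the *potential range* are

$$R_T:=\sum_{t\le T}m_t-\min_y\sum_{t\le T}\ell_t(y),\qquad \Gamma:=A_\theta(0)-\min_y\,\mathbb E\max_{v\in F_y}\{\theta_v+\Xi(v)\}.$$

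**Proposition 1 (the critical step; Anonymous, 2026).** *Let $M$ be a nonconstant readout on any decision set.*

(a) *If $\alpha\le\eta/\kappa^*(M)$, then $R_T\le\Gamma/\alpha$ for all base scores, losses and horizons.*

(b) *If $\alpha>\eta/\kappa^*(M)$, then some base score and loss sequence give $\liminf_{T\to\infty}R_T/T>0$.*

Up to a term in $[0,\Gamma]$, the quantity $\alpha R_T$ is the sum over rounds of the left side of (1) minus its right side, at $\kappa=\eta/\alpha$. This gives (a). For (b), the adversary makes a violating move in one round and undoes it in $k$ small ones, which give back only $O(1/k)$ of the gain (Appendix C).

**Definition 3 (fractional certificate complexity).** A vector $z\in\mathbb R^n_{\ge0}$ is a *fractional certificate* at $v$ if $\sum_{i\in\Delta(u,v)}z_i\ge1$ whenever $u\in V$ and $M(u)\ne M(v)$. The minimum of $\sum_iz_i$ over these vectors is $\mathrm{FC}(M,v)$, and $\mathrm{FC}(M):=\max_v\mathrm{FC}(M,v)$.

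## 3 Product Decision Sets

This section states the main theorem and explains its proof. Parts (a) and (b) hold on all decision sets.

**Theorem 1 (the temperature on products; Anonymous, 2026).** *Let $M$ be a readout on a decision set $V$, and write $e_y$ for the coordinate vectors of $\mathbb R^Y$.*

(a) *The inequality*

$$p_y(\theta,s+\tau e_y)\;\le\;e^{\kappa\tau}\,p_y(\theta,s)$$

*holds for all $\theta$, $s$, $y$ and $\tau\ge0$ when $\kappa=\mathrm{FC}(M)$, and this is the least such $\kappa$.*

(b) $\mathrm{FC}(M)\le\kappa^*(M)$.

(c) *If $V$ is a product, then $\kappa^*(M)=\mathrm{FC}(M)$.*

For the lower bounds, measure the noise at variable $i$ by $Z_i:=\sum_a|\xi_i(a)|$. Suppose that $v$ starts $N$ behind every action of another output and still wins. It has made up each deficit on the variables where it differs from that opponent, so $(Z_i/N)_i$ is a fractional certificate at $v$. Hence $\sum_iZ_i\ge N\,\mathrm{FC}(M,v)$, an event too rare for either (a) or (1) to hold with a smaller constant.

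For the upper bounds, let $U$ be the winner, and let $U^i$ be the winner after the Gumbels of variable $i$ are redrawn. Let $c_{uv}$ be the rate at which $v$ loses probability as the score of $u$ rises. Then

$$c_{uv}\;=\;\Pr[U=u,\ U^i=v]\qquad\text{for every }i\in\Delta(u,v).\tag{2}$$

We are free to weight this identity over $i$. Weighting by a certificate $z^u$ at $u$ gives the inequality of (a). On a product, any certificates $z^u$ at $u$ and $z^v$ at $v$ satisfy

$$\sum_{i\in\Delta(u,v)}\min\{z^u_i,z^v_i\}\;\ge\;1\qquad\text{if }M(u)\ne M(v).\tag{3}$$

Weighting (2) by these minima bounds the Hessian of the potential and gives (c).

## 4 General Decision Sets

Without (3), the same argument loses a factor of two, which recovers a bound of the source paper. Some loss is unavoidable.

**Theorem 2 (general decision sets).**

(a) (Anonymous, 2026.) *Every readout satisfies $\kappa^*(M)\le2\,\mathrm{FC}(M)$.*

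(b) *Let $V$ consist of the strings in $\{0,1\}^{2m}$ with exactly two ones. Let $M(v)=1$ if both ones lie in the same half of the string, and $M(v)=0$ otherwise. For all sufficiently large $m$, $\mathrm{FC}(M)\le2<\kappa^*(M)$.*

In (b), temperature two would allow the probability of an output to rise with slope at most $\frac12$ in its score. As $m\to\infty$, however, a raise by $\tau$ takes the probability of output $1$ from $\frac12$ to $\frac12+\frac\tau2+\frac{\tau^2}8+O(\tau^3)$ (Appendix D).

## 5 Conclusion

Fractional certificates enter the theorem in two elementary ways. Any noise that rescues a handicapped action is a certificate, which bounds the temperature from below. Any certificate is a way of weighting the resampling identity (2), which bounds it from above. On products certificates overlap and the two bounds meet. The largest possible ratio $\kappa^*(M)/\mathrm{FC}(M)$ on general decision sets, taken as a supremum, lies in $(1,2]$, and we leave its value open.

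## AI USE STATEMENT

This paper, including its proofs, was written by Claude, an AI model made by Anthropic.

## REPRODUCIBILITY STATEMENT

The appendices prove every numbered result. No lemma or theorem of the source paper is assumed.

## A Resampling and the Tangent Inequality

This appendix proves the two lemmas behind the upper bounds. Give each action $v$ a score $x_v$, and let $U$ maximize $x_v+\Xi(v)$. Put $r_v(x):=\Pr[U=v]$ and $A(x):=\mathbb E\max_v\{x_v+\Xi(v)\}$. The mechanism is the case $x=\theta+s\circ M$.

Let $U^i$ be the maximizer when the Gumbels of variable $i$ are replaced by independent copies, and let $\mathcal F_i$ be generated by the Gumbels of the other variables. Given $\mathcal F_i$, the actions $U$ and $U^i$ are independent and identically distributed.

**Lemma A.1 (resampling).** *The function $A$ is twice continuously differentiable, with $\nabla A=r$. For $u\ne v$ the numbers $c_{uv}:=-\partial r_v/\partial x_u$ are symmetric and satisfy (2). Consequently $\nabla A_\theta=p(\theta,\cdot)$, and with $x=\theta+s\circ M$ and $h=g\circ M$,*

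$$g^\top\nabla^2A_\theta(s)\,g\;=\;\frac12\sum_{u\ne v}c_{uv}\,(h_u-h_v)^2,\tag{A.1}$$

*where the sum is over ordered pairs.*

*Proof.* Fix $x$. Almost surely there are no ties, so $U$ and $U^i$ are constant on a random neighborhood of $x$. The maximum is $1$-Lipschitz in each score, so dominated convergence gives $\nabla A=r$. It also shows that $\Pr[U=u,U^i=v]$ is continuous in $x$.

Let $u_i\ne v_i$ and condition on $\mathcal F_i$. For $a\in D_i$ put

$$m_a:=\max_{w:\,w_i=a}\Big\{x_w+\sum_{j\ne i}\xi_j(w_j)\Big\},$$

and call the maximizing action a *leader*, breaking ties in a fixed order. By the Gumbel-max identity, the conditional probability that $w$ wins is

$$\rho_w=\mathbb 1\{w\text{ is a leader}\}\;\frac{e^{m_{w_i}}}{\sum_ae^{m_a}}.$$

Now vary $x_u$. This does not affect whether $v$ is a leader, and among the $m_a$ it changes only $m_{u_i}$. That maximum is $1$-Lipschitz in $x_u$, and almost surely its derivative at $x$ is $\mathbb 1\{u\text{ is a leader}\}$. Hence $\rho_v$ is $1$-Lipschitz in $x_u$, and almost surely its derivative at $x$ is $-\rho_u\rho_v$. Dominated convergence gives

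$$c_{uv}=\mathbb E[\rho_u\rho_v]=\Pr[U=u,\ U^i=v],$$

which is symmetric in $u,v$ and continuous in $x$. Since $\sum_vr_v=1$, we also have $\partial r_u/\partial x_u=\sum_{v\ne u}c_{uv}$. All partial derivatives of $r$ therefore exist and are continuous, and the chain rule gives the claims about $A_\theta$. □

**Lemma A.2 (the tangent inequality).** *Fix $\theta$ and $\kappa>0$. If*

$$g^\top\nabla^2A_\theta(s)\,g\;\le\;\kappa\sum_yp_y(\theta,s)\,g_y^2\qquad\text{for all }s,g,$$

*then (1) holds at $\theta$ for all $s,g$.*

*Proof.* Adding a constant to $g$ adds it to both sides of (1), so we may assume $\sum_yp_y(\theta,s)e^{\kappa g_y}=1$. Join $s$ to $s+g$ by the curve

$$s_y(t):=s_y+\kappa^{-1}\log\big(1-t+te^{\kappa g_y}\big),\qquad0\le t\le1,$$

which satisfies $\ddot s_y=-\kappa\dot s_y^2$. For $f(t):=A_\theta(s(t))$,

$$f'(0)=\frac1\kappa\sum_yp_y(\theta,s)(e^{\kappa g_y}-1)=0,\qquad f''(t)=\dot s^\top\nabla^2A_\theta(s(t))\,\dot s-\kappa\sum_yp_y(\theta,s(t))\,\dot s_y^2\le0.$$

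Thus $f(1)\le f(0)$, which is (1). □

## B Proof of Theorem 1

If $M$ is constant, then $p_y\equiv1$ and $\kappa^*(M)=\mathrm{FC}(M)=0$, and the theorem is immediate. Otherwise put $\varphi:=\mathrm{FC}(M)\ge1$. Fix an optimal certificate $z^u$ at each action $u$, so that $\sum_iz^u_i\le\varphi$.

*Proof of the inequality in (a).* We weight (2) by one certificate. If $M(u)\ne M(v)$, the certificate constraint and (2) give $c_{uv}\le\sum_iz_i^u\Pr[U=u,U^i=v]$. Summing over $v$,

$$\sum_{v:\,M(v)\ne M(u)}c_{uv}\;\le\;\varphi\,r_u.\tag{B.1}$$

By (A.1) with $g=e_y$, we get $\partial p_y/\partial s_y=\sum_{u\in F_y,\,v\notin F_y}c_{uv}\le\varphi\,p_y$. So $e^{-\varphi\tau}p_y(\theta,s+\tau e_y)$ is nonincreasing in $\tau$. □

*Proof of the sharpness in (a), and of (b).* We read a certificate off the noise. Let $Z_i:=\sum_{a\in D_i}|\xi_i(a)|$ and $Z:=\sum_iZ_i$. Then $\mathbb Ee^{\nu Z}<\infty$ for $\nu<1$, and any two actions satisfy

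$$|\Xi(u)-\Xi(v)|\;\le\sum_{i\in\Delta(u,v)}Z_i\;\le\;Z.\tag{B.2}$$

Choose $v$ with $\mathrm{FC}(M,v)=\varphi$ and put $y:=M(v)$. For $N>0$, let $\theta$ equal $-\varphi N$ on $F_y\setminus\{v\}$ and $0$ elsewhere, and take the output scores $-Ne_y$.

If $v$ wins, then $\Xi(v)-\Xi(u)\ge N$ for every $u\notin F_y$. By (B.2), $(Z_i/N)_i$ is then a fractional certificate at $v$, so $Z\ge\varphi N$. If another action of $F_y$ wins, it beats $v$, and (B.2) again gives $Z\ge\varphi N$. Hence $p_y(\theta,-Ne_y)\le\Pr[Z\ge\varphi N]$.

Let $\kappa<\varphi$, choose $\nu\in(0,1)$ with $\nu\varphi>\kappa$, and put $b:=1+\mathbb EZ$. By Markov's inequality,

$$\varepsilon_N:=e^{\kappa(N+b)}\,p_y(\theta,-Ne_y)\;\le\;e^{\kappa(N+b)-\nu\varphi N}\,\mathbb Ee^{\nu Z}\;\longrightarrow\;0\qquad(N\to\infty).$$

Now raise the output scores from $-Ne_y$ to $be_y$.

For (a), note that after the raise $v$ beats every action outside $F_y$ whenever $Z<b$. The inequality of (a) with constant $\kappa$ would give $0<\Pr[Z<b]\le p_y(\theta,be_y)\le\varepsilon_N$, which fails for large $N$.

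For (b), note that $A_\theta(be_y)\ge b+\mathbb E\,\Xi(v)$. Before the raise no score is positive, so $A_\theta(-Ne_y)\le\mathbb E\,\Xi(v)+\mathbb EZ$ by (B.2). If $\kappa>0$ were admissible, (1) would give $1\le\kappa^{-1}\log(1+\varepsilon_N)$, which also fails for large $N$. □

*Proof of (c).* We first check (3). Let $M(u)\ne M(v)$, and set $w_i:=u_i$ if $z_i^u>z_i^v$ and $w_i:=v_i$ otherwise. Since $V$ is a product, $w\in V$. Both $\Delta(w,u)$ and $\Delta(w,v)$ lie in $\Delta(u,v)$, and $\min\{z^u_i,z^v_i\}$ equals $z_i^u$ on the first set and $z_i^v$ on the second. The output of $w$ differs from $M(u)$ or from $M(v)$, and the constraint that $w$ imposes on the corresponding certificate gives (3).

Fix $\theta,s,g$ and put $h:=g\circ M$. Only pairs with different outputs contribute to (A.1), so (3) and (2) give

$$g^\top\nabla^2A_\theta(s)\,g\;\le\;\frac12\sum_i\mathbb E\Big[\min\{z_i^U,z_i^{U^i}\}\,(h_U-h_{U^i})^2\Big].$$

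Expand the square. The cross term can be dropped, because $U$ and $U^i$ are conditionally independent and identically distributed:

$$\mathbb E\Big[\min\{z_i^U,z_i^{U^i}\}\,h_Uh_{U^i}\Big]=\int_0^\infty\mathbb E\Big[\Big(\mathbb E\big[h_U\mathbb 1\{z_i^U>\zeta\}\mid\mathcal F_i\big]\Big)^2\Big]\,d\zeta\;\ge\;0.$$

Each of the two square terms has expectation at most $\mathbb E[z_i^Uh_U^2]$. Therefore

$$g^\top\nabla^2A_\theta(s)\,g\;\le\;\mathbb E\Big[h_U^2\sum_iz_i^U\Big]\;\le\;\varphi\sum_yp_y(\theta,s)\,g_y^2.$$

By Lemma A.2, $\varphi$ is admissible, and with (b) we get $\kappa^*(M)=\varphi$. □

## C Proof of Proposition 1

This appendix expresses the regret through the defects in (1). Theorems 1(b) and 2(a) give $0<\kappa^*(M)<\infty$. Put $\kappa:=\eta/\alpha$, and let $d(s,g)$ be the left side of (1) minus its right side. Adding a constant to $s$ or to $g$ does not change $d(s,g)$.

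With $d_t:=d(s_t,-\alpha\ell_t)$, the definition of the mix loss reads $\alpha m_t=A_\theta(s_t)-A_\theta(s_{t+1})+d_t$. Summing over rounds,

$$\alpha R_T=\Big[A_\theta(0)+\max_ys_{T+1,y}-A_\theta(s_{T+1})\Big]+\sum_{t\le T}d_t.\tag{C.1}$$

The bracket is at least $0$, since raising every output score to the largest one can only increase the potential. It is at most $\Gamma$, since restricting the maximum to the actions of an output with the largest score can only decrease it.

*Proof of Proposition 1(a).* Here $\kappa$ is admissible, so every $d_t\le0$, and (C.1) gives $\alpha R_T\le\Gamma$. □

*Proof of Proposition 1(b).* Here $\kappa$ is not admissible, so there are $\theta,s,g$ with $d(s,g)>0$. We first bound the defect of a small move $g'$ from any $s'$. By convexity, the left side of (1) is at least $\sum_yp_y(\theta,s')g'_y$. The inequalities $\log t\le t-1$, and $e^t\le1+t+t^2$ for $|t|\le1$, then give

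$$d(s',g')\ge-\kappa\|g'\|_\infty^2\qquad\text{whenever }\kappa\|g'\|_\infty\le1.$$

The adversary can produce any move $g'$, up to an additive constant, with the nonnegative loss $\ell(y)=(\max g'-g'_y)/\alpha$. It first moves to $s$. It then repeats a cycle consisting of one move $g$ and $k$ moves $-g/k$. The defects are periodic from the second round on, and for large $k$ their sum over a cycle is at least $d(s,g)-\kappa\|g\|_\infty^2/k>0$. By (C.1), $\liminf_TR_T/T>0$. □

The adversary of the source paper uses losses in $[0,1]$, and ours can too. If (1) holds at $(\theta,s)$ for all sufficiently small increments, then comparing second-order Taylor terms gives

$$g^\top\nabla^2A_\theta(s)\,g\;\le\;\kappa\operatorname{Var}_{p(\theta,s)}(g)\qquad\text{for all }g.\tag{C.2}$$

By Lemma A.2, a base score at which (1) fails therefore admits a violation with $\|g\|_\infty\le\alpha/2$. Using that violation, and splitting the initial move into finitely many small ones, keeps all losses in $[0,1]$.

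## D Proofs for Section 4

*Proof of Theorem 2(a).* We may assume that $M$ is nonconstant. In (A.1), keep the pairs with different outputs and use $(h_u-h_v)^2\le2h_u^2+2h_v^2$. By symmetry and (B.1), the result is at most $2\varphi\sum_ur_uh_u^2=2\varphi\sum_yp_yg_y^2$. Lemma A.2 applies with $\kappa=2\varphi$. □

*Proof of Theorem 2(b).* Every action other than $v$ lacks one of the two ones of $v$. Unit weights on those two variables thus form a certificate at $v$, and $\mathrm{FC}(M)\le2$.

Put $P_m(\tau):=p_1(0,\tau e_1)$. If $\kappa^*(M)\le2$, then (C.2) gives $P_m'\le2P_m(1-P_m)\le\frac12$. It therefore suffices to find $\tau>0$ such that $P_m(\tau)-P_m(0)>\tau/2$ for all large $m$.

Up to a term common to all actions, $\Xi(v)$ is the sum, over the two ones of $v$, of the independent standard logistic variables $\delta_j:=\xi_j(1)-\xi_j(0)$. Let $S_1<S_2$ be the two smallest values of $me^{-\delta_j}$ in the first half, and $S'_1<S'_2$ those in the second. Output $1$ wins when $\min\{S_1S_2,S_1'S_2'\}<e^\tau S_1S_1'$, that is, when

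$$S_2<e^\tau S'_1\qquad\text{or}\qquad S'_2<e^\tau S_1.\tag{D.1}$$

Each $me^{-\delta_j}$ has distribution function $t/(m+t)$. So on $0<t_1<t_2$ the pair $(S_1,S_2)$ has density

$$(1-1/m)(1+t_1/m)^{-2}(1+t_2/m)^{-m}\;\longrightarrow\;e^{-t_2}.$$

The limit is a probability density. By Scheffé's lemma, $P_m(\tau)$ tends to the probability $P(\tau)$ of (D.1) for two independent pairs with that density.

In the limit $S_1'$ is standard exponential and $S_2$ has density $te^{-t}$, so each event in (D.1) has probability $(1+e^{-\tau})^{-2}$. If both occur and $\tau\ge0$, then $S_2$, $S_1'$ and $S_2'$ all lie in $(e^{-\tau}S_1,e^{2\tau}S_1)$. Where $S_1=t$, the joint density of the four variables is at most $e^{-t}$. The intersection therefore has probability at most $(e^{2\tau}-e^{-\tau})^3\int_0^\infty t^3e^{-t}\,dt=O(\tau^3)$. Hence $P(0)=\frac12$ and, as $\tau\downarrow0$,

$$P(\tau)=\frac2{(1+e^{-\tau})^2}+O(\tau^3)=\frac12+\frac\tau2+\frac{\tau^2}8+O(\tau^3).$$

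For a small fixed $\tau>0$ we get $P(\tau)-P(0)>\tau/2$, and the same strict inequality holds for $P_m$ once $m$ is large. □
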